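# Many Classes, No Margin, Few Labels: Polynomial-Time Learning From Sufficient Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A sufficient label is one bit telling whether two examples share a class. Duan, Chang, and Príncipe (2023) observed that such bits can replace nearly all class labels in training, but their analysis covers two classes and does not bound computation. We prove that the replacement is possible in polynomial time for any number of classes.

Suppose that $c$ classes in $d$ dimensions are pairwise linearly separable, under an arbitrary distribution and with no margin. Our algorithm reaches error $\varepsilon$ in time polynomial in $c$, $d$, $1/\varepsilon$, and the bit length of the inputs. Besides independent sufficiently-labeled pairs, it needs $\tilde O(c^4/\varepsilon)$ full labels. If every class has probability at least $\rho$, then $\tilde O(c^5/\rho)$ full labels suffice for every $\varepsilon$. Neither bound depends on the dimension. For $c\ge3$, the smaller of the two is optimal up to logarithms and a factor polynomial in $c$.

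## 1. Introduction

Consider a $c$-class problem in which most supervision comes as pairs of examples marked "same class" or "different classes". How many class labels must be added before an efficient algorithm can learn an accurate classifier?

Duan et al. (2023) call the pairwise bits *sufficient labels*. In their experiments, these bits and a handful of full labels match fully supervised training. Their theory concerns population minimizers for two classes, and they leave the multi-class case open.

The multi-class question is computational even when the classes are linearly separable. Full labels turn that problem into a linear program, but the number of labels required grows with the dimension. Pairs contain enough information to recover the classes, but fitting them directly means fitting a Boolean function of many halfspaces. No polynomial-time method is known for that task in general.

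The underlying difficulty is a symmetry. A sufficient label is the inner product of two one-hot label vectors, so it does not change when the label space is rotated. One could estimate the rotation from full labels and then simulate a supervised algorithm. However, the known noise-tolerant algorithms for halfspaces need their statistics to precision $1/\mathrm{poly}(d)$, so this uses $\mathrm{poly}(d)$ full labels.

We show that a coarse estimate of the rotation is enough. Full labels are used only to certify that two predicted class probabilities are positive on some set. Pairs then supply all the precision needed to separate those two classes.

**Contributions**

1. We give a polynomial-time, distribution-free algorithm for any number of linearly separable classes. The number of full labels it uses does not depend on the dimension, the margin, or the bit length. To our knowledge, no such algorithm was known.
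2. We show that once the error is below $\rho/(500c)$, sufficient labels alone reduce it to any level in polynomial time. For balanced classes, the number of full labels therefore depends only on $c$.
3. We prove a lower bound on the number of full labels that matches up to logarithms and a factor polynomial in $c$.

**Paper Structure**

Section 2 presents the algorithms and their guarantees. Section 3 treats other forms of pairwise supervision, Section 4 discusses related work, and Section 5 concludes. Proofs are in the appendices.

## 2. A Framework for Efficient Learning From Sufficient Labels

### 2.1 Notations and Settings

#### 2.1.1 Some Notations

We write $|\cdot|$ for the Euclidean norm. The operator, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$. The standard basis of $\mathbb R^c$ is $e_1,\dots,e_c$, and $R_y=\mathbb 1(Y=y)$. Inside an expectation, a function $f$ stands for $f(X)$. For a set $A$, we write $\Pr(A)$ for $\Pr(X\in A)$.

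#### 2.1.2 Data

An example is a random pair $(X,Y)\in\mathbb Z^d\times\{1,\dots,c\}$, where $c\ge2$ and each coordinate of $X$ has at most $b$ bits.

**Definition (Separable Distribution).** The distribution is *separable* if, for all $y\ne y'$, some $w\in\mathbb R^d$ satisfies the following with probability 1:
$$\langle w,X\rangle>0 \text{ when } Y=y,\qquad \langle w,X\rangle<0\text{ when } Y=y'.$$

This includes every linear output layer $Y=\arg\max_y\langle w_y,X\rangle$ without ties. The input $X$ may come from any fixed feature map, and a constant coordinate provides biases.

#### 2.1.3 Sufficient Labels

A *sufficiently-labeled pair* is $(X,X',T)$, where $(X,Y)$ and $(X',Y')$ are independent examples and $T=\mathbb 1(Y=Y')$. Different pairs are independent, so each draw takes part in only one comparison. A *full label* is an independent example $(X,Y)$. Unlabeled points are obtained by discarding parts of pairs.

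#### 2.1.4 Risk and Computation

The error of a classifier $h$ is $\Pr(h(X)\ne Y)$. The learner may output any classifier that can be evaluated in polynomial time. Time is counted in arithmetic operations, with square roots and singular value decompositions as polynomial-time primitives.

### 2.2 Overview of Theoretical Results

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1/2)$, and let $\rho\ge0$ be a known lower bound on $\min_y\Pr(Y=y)$. Put*
$$\varepsilon_0=\max\{\varepsilon,\ \rho/(500c)\}.$$
*There is an algorithm that, on every separable distribution, returns a classifier of error at most $\varepsilon$ with probability at least $1-\delta$. It uses $\mathrm{poly}(c,d,1/\varepsilon,\log(1/\delta))$ sufficiently-labeled pairs, runs in time $\mathrm{poly}(c,d,b,1/\varepsilon,\log(1/\delta))$, and draws*
$$O\!\left(\frac{c^4}{\varepsilon_0}\,\log^2\frac{c}{\varepsilon_0}\,\log\frac1\delta\right)$$
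*full labels.*

The choice $\rho=0$ is always allowed. For balanced classes and constant $\delta$, the bound is $O(c^6\log^2c)$ whatever $d$ and $\varepsilon$ are. Without pairs, $\Omega(d/\varepsilon)$ full labels are needed even for two classes (Ehrenfeucht et al., 1989).

Sections 2.3 and 2.4 build two tools that use only pairs. Section 2.5 adds full labels to reach error $\varepsilon_0$, and Section 2.6 reaches error $\varepsilon$ without further labels. Section 2.7 gives the lower bound.

### 2.3 Sufficient Labels Answer Queries up to One Rotation

For $g:\mathbb Z^d\to[-1,1]$, let $v(g)=E[g(X)e_Y]$. Independence gives
$$E[T\,g(X)\,g'(X')]=\langle v(g),v(g')\rangle. \tag{1}$$
So pairs reveal the Gram matrix of any collection of such vectors. We can turn this into answers that remain consistent over an adaptive sequence of queries.

**Lemma 2.** *Let $Q\in\mathbb N$ and $\eta,\delta\in(0,1)$. With $\mathrm{poly}(c,Q,1/\eta,\log(1/\delta))$ pairs and operations, including evaluations of the queries, one can answer $Q$ adaptive queries $g_1,g_2,\dots$ with vectors $\hat v(g_t)\in\mathbb R^c$ such that the following holds with probability $1-\delta$. For every $t$, some orthogonal matrix $O$ satisfies*
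$$|\hat v(g_i)-Ov(g_i)|\le\eta\quad\text{for all } i\le t.$$

We call such an $O$ *admissible*. The set of admissible matrices shrinks during a run and never becomes empty.

Every estimate below that does not involve full labels uses fresh pairs or fresh unlabeled points. There are polynomially many such estimates, each of inverse-polynomial accuracy. By Hoeffding's inequality, the VC inequality, and a union bound, all are accurate with any prescribed probability. Lemmas 3 and 4 are stated on this event. A run that exceeds its polynomial budget is stopped and counts as a failure.

The learner maintains a *representation* $p$, a map from $\mathbb Z^d$ to the unit ball of $\mathbb R^c$ that is meant to approximate $Oe_Y$. For an admissible $O$, define
$$\pi(x)=O^\top p(x),\qquad \beta(x)=1-|p(x)|^2 .$$
The coordinates of $\pi$ act as predicted class probabilities, although they may be negative. The learner can compute $\beta$ but not $\pi$.

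**Lemma 3.** *Fix $B\ge1$ and $\tau\in(0,1)$, and start with $p\equiv0$. There is a procedure $\mathrm{Test}(f)$, for functions with $|f|\le B$, that uses only pairs and either accepts or updates $p$. At most $6cB^2/\tau^2$ calls in a run end in an update. If it accepts, then for every admissible $O$,*
$$|E[f\,(e_Y-\pi)]|\le\tau,\qquad \|E[f\,(e_Y-\pi)\pi^\top]\|_F\le\tau, \tag{2}$$
$$\big|E[f\,|e_Y-\pi|^2]-E[f\beta]\big|\le2\sqrt c\,\tau. \tag{3}$$
*If $\mathrm{Test}(1)$ accepts, then also*
$$E\Big(1-\sum_y\pi_y\Big)^2\le2c\tau. \tag{4}$$

Each update adds one layer to $p$ and leaves the earlier layers frozen.

### 2.4 Two Classes Cannot Both Remain Plausible on a Large Set

The next lemma is the only place where separability is used.

**Lemma 4.** *Fix $a,\xi\in(0,1)$, and let $\tau<a\xi^2/(12d^2)$. There is a polynomial-time procedure $\mathrm{Probe}(A)$, for sets $A$ with efficiently computable membership, that uses unlabeled points and calls to $\mathrm{Test}$. It either accepts or updates $p$. Suppose that it accepts, and that for some admissible $O$ and some $y\ne y'$ we have*
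$$\pi_y(x)\ge\xi\ \text{ and }\ \pi_{y'}(x)\ge\xi\quad\text{for all }x\in A .$$
*Then $\Pr(A)\le2a$.*

The idea is to weight class $y$ by $\pi_{y'}$ and class $y'$ by $\pi_y$. By (2), both weighted classes look like the same measure, with density $\pi_y\pi_{y'}$. If the weights are positive, a hyperplane separates the two weighted classes, and a linear test can tell them apart.

This argument needs the exact weights, which the learner does not know. But the weights are linear in $p$, and $\mathrm{Test}$ covers all linear functions of $p$ at once. Only their signs have to be certified.

### 2.5 Full Labels Are Needed Only to Locate the Rotation

The first algorithm keeps an estimate $W$ of $O^\top$ and a positive definite matrix $M$ that records the directions in which $W$ is reliable. It draws full labels only when $p$ moves into directions that $M$ does not yet cover. Each batch of labels at least doubles $\det M$, so few batches are needed.

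**Algorithm 1.** Given $\varepsilon$, set
$$\theta=\frac{\varepsilon}{40},\quad \kappa=\frac{\sqrt\theta}{8c},\quad\lambda=\frac{\kappa^2}{9},\quad J=\Big\lceil2c\log_2\frac{c}{\theta\lambda}\Big\rceil,\quad m=\Big\lceil\frac{40J}{\lambda}\Big\rceil,$$
$$B=\theta^{-2},\quad a=\frac{\theta}{c^2},\quad\xi=\frac{\theta}{8c},\quad\tau=\min\Big\{\frac{\lambda}{4J},\frac{\theta^3}{128c},\frac{a\xi^2}{13d^2}\Big\}.$$
Start with $p\equiv0$, $M=\lambda I$, and $N=0$. Repeat the following round.

1. Define $W=NM^{-1}$ and the functions
$$q=Wp,\qquad \ell=p^\top M^{-1}p,\qquad \omega=\frac1{\max\{\beta,\theta,\theta\ell\}} .$$
For $y<y'$, define
$$A_{yy'}=\{x:\ \beta\ge\theta,\ \ \theta\ell\le\beta^2,\ \ \min(q_y,q_{y'})\ge\beta/(4c)\}.$$
2. Run $\mathrm{Test}$ on $1$, $\omega$, and $\omega^2\ell$, and run $\mathrm{Probe}$ on every $A_{yy'}$. At the first update, begin a new round.
3. Compute an empirical average $\hat S$ of $\omega pp^\top$ that is within $\tau$ of its expectation in Frobenius norm. Let $\Lambda=\mathrm{tr}(M^{-1}\hat S)$. If $\Lambda\le1$, return $h=\arg\max_yq_y$.
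4. Otherwise draw $m$ full labels $(X_i,Y_i)$ and set
$$M\leftarrow M+\frac{\hat S}{\Lambda},\qquad N\leftarrow N+\frac1\Lambda\Big(W\hat S+\frac1m\sum_{i=1}^m\omega(X_i)\big(e_{Y_i}-q(X_i)\big)p(X_i)^\top\Big).$$

**Theorem 5.** *Let $\varepsilon\in(0,1/2)$. On every separable distribution, Algorithm 1 returns a classifier of error at most $\varepsilon$ with probability at least $4/5$. It uses $\mathrm{poly}(c,d,1/\varepsilon)$ pairs, $\mathrm{poly}(c,d,b,1/\varepsilon)$ time, and at most $Jm=O(c^4\varepsilon^{-1}\log^2(c/\varepsilon))$ full labels.*

The weight $\omega$ is what makes the label count nearly linear in $1/\varepsilon$. Points with small $\beta$ need a more accurate certificate, but their labels also have smaller variance.

### 2.6 Beyond a Fixed Accuracy, No More Full Labels Are Needed

A moderately accurate classifier determines the rotation up to error $O(1/c)$. This seems too coarse to certify that a very small probability is positive. We therefore compare $p(x)$ with the mean of $p$ over a cell. The mean corresponds to a true probability vector, which is nonnegative, and the deviation from the mean is known with small *relative* error.

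**Algorithm 2.** Given $\varepsilon$ and a classifier $h_0$, set
$$\theta=\frac\varepsilon4,\quad\kappa=\frac1{100c},\quad\sigma=\frac{\theta}{256c^2},\quad B=1,\quad a=\frac{\sigma\theta}{8c},\quad\xi=\frac\sigma2,\quad\tau=\min\Big\{\frac{\sigma^2\theta}{2c^2},\frac{a\xi^2}{13d^2}\Big\}.$$
Use Lemma 2 to estimate each vector $O\,E[e_Y\mid h_0(X)=y]$ to accuracy $1/(500c^2)$. Let $W$ have these estimates as its rows. Start with $p\equiv0$ and repeat the following round, beginning a new round at the first update.

1. Define $q=Wp$, $h=\arg\max_yq_y$, and the cells $C_y=\{x:h(x)=y,\ q_y(x)\ge1/(2c)\}$. Run $\mathrm{Test}(1)$.
2. For each $y$, estimate $\Pr(C_y)$ to accuracy $\theta/(2c)$. Skip the cell if the estimate is below $3\theta/(2c)$.
3. For each remaining cell, run $\mathrm{Test}(\mathbb 1_{C_y})$ and compute an empirical mean $z$ of $p$ on $C_y$, to accuracy $\sigma/4$. Run $\mathrm{Probe}$ on the sets
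$$A_0=\{x\in C_y:|p-z|\le\theta/(4c)\},$$
$$A_{y'}=\{x\in C_y:(W(p-z))_{y'}\ge\kappa|p-z|+\sigma\},\qquad y'\ne y .$$
4. If no update occurred, return $h$.

**Theorem 6.** *Let $\varepsilon,\delta\in(0,1/2)$. Suppose that the distribution is separable, every class has probability at least $\rho>0$, and $h_0$ is an efficiently computable classifier of error at most $\rho/(500c)$. Then Algorithm 2 returns a classifier of error at most $\varepsilon$ with probability at least $1-\delta$. It uses no full labels and $\mathrm{poly}(c,d,1/\varepsilon,1/\rho,\log(1/\delta))$ pairs. Its running time is polynomial in these quantities and $b$.*

### 2.7 Some Full Labels Are Unavoidable

**Proposition 7.** *Let $c\ge3$, $\varepsilon\le1/16$, and $0\le\rho\le1/(2c)$. Suppose that a learner reaches error $\varepsilon$ with probability at least $2/3$ on every separable distribution whose classes have probability at least $\rho$. Then it needs more than*
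$$\frac1{20}\min\Big\{\frac1\rho,\frac c{16\varepsilon}\Big\}$$
*full labels. This holds for $d=2$, with unlimited pairs and computation.*

For constant $\delta$, the bound in Theorem 1 exceeds this by at most a factor $c^5$, up to logarithms.

## 3. Other Forms of Pairwise Supervision

The bits $T$ enter the algorithms only through (1), which gives the first two extensions below.

**Noisy sufficient labels.** Suppose that each bit is flipped independently with a known probability $\gamma<1/2$. Replacing the observed bit $\tilde T$ by $(\tilde T-\gamma)/(1-2\gamma)$ preserves (1). Theorem 1 then holds with the same number of full labels and an extra $\mathrm{poly}(1/(1-2\gamma))$ factor in pairs and time.

**Positive pairs.** In the latent class model of Arora et al. (2019), $X$ and $X^+$ are drawn independently from one random class. For equally likely classes, $E[g(X)g'(X^+)]=c\langle v(g),v(g')\rangle$. So positive pairs and $O(c^6\log^2c)$ full labels suffice to reach any accuracy in polynomial time.

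**One full label per class.** Suppose that one labeled example of each class is given and that fresh points may be compared with these examples. Then $c-1$ sufficient labels reveal a full label, and Theorem 1 needs no other full labels. The number of points that are compared more than once does not depend on $d$.

## 4. Related Work

### 4.1 Learning From Pairwise Similarities

For two classes, Zhang and Yan (2007) studied consistency, Bao et al. (2018) derived unbiased risk estimators, and Bao et al. (2022) proved excess risk bounds for a pairwise risk minimizer. Hsu et al. (2019) proposed a multi-class likelihood. Nguyen et al. (2023) showed that its global optimizer identifies the classes under anchor or scattering conditions. These results do not give a polynomial-time, distribution-free algorithm for many classes.

### 4.2 Co-Training and Contrastive Learning

Blum and Mitchell (1998) reduced co-training with conditionally independent views to learning with label noise. The closest algorithmic predecessor of Theorem 1 is due to Balcan and Blum (2010). They learn one halfspace in that model from unlabeled data and a single labeled example, in polynomial time. Blum and Mansour (2017) weakened the independence assumption. These algorithms are for two classes, where the unknown part of the noise has constant dimension. With $c$ classes, the unknown rotation has $c(c-1)/2$ parameters.

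Arora et al. (2019) and HaoChen et al. (2021) bound the downstream error of representations with small contrastive loss. They assume that such a representation has been found, whereas we construct one.

### 4.3 Learning Halfspaces

One halfspace can be learned under random label noise in polynomial time (Blum et al., 1998). With three or more classes, some noise matrices lead to super-polynomial statistical query lower bounds (Diakonikolas et al., 2025). An arbitrary reduction to label noise is therefore not enough. Recent distribution-free algorithms for functions of several halfspaces take super-polynomial time (Alman et al., 2026; Patel and Vempala, 2026).

### 4.4 Techniques Taken From Earlier Work

The update in Lemma 3 is the multicalibration update of Hébert-Johnson et al. (2018). Tests weighted by low-degree functions of the prediction are due to Gopalan et al. (2022). Balancing two classes so that a weak learner must make progress is familiar from noisy boosting (Kalai and Servedio, 2005). The margin is removed with the algorithmic Forster transform of Diakonikolas et al. (2021). Determinant doubling and self-normalized martingales are standard in linear bandits (Abbasi-Yadkori et al., 2011).

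The new ingredients are the consistent rotated answers of Lemma 2, the use of unknown but exact weights in Lemma 4, and the two ways of certifying that those weights are positive.

## 5. Conclusion

For linearly separable classes, sufficient labels can pay the entire dimension-dependent cost of supervision, in time polynomial in the number of classes. If no class is rare, they also pay the entire cost of high accuracy.

We do not reach one full label per class in polynomial time when all pairs are independent. Our exponents of $c$ are unlikely to be tight, and the analysis requires exact separability.

## Appendix A. Proof of Lemma 2

Put $\zeta=\eta/(2Q)$. At time $t$, let $V$ be the $c\times t$ matrix with columns $v(g_1),\dots,v(g_t)$, and let $G=V^\top V$.

By (1), fresh pairs give a symmetric estimate $\hat G$ with $\|\hat G-G\|_F\le\zeta^2/(2\sqrt{2c})$. Let $G'$ be a positive semidefinite matrix of rank at most $c$ that is nearest to $\hat G$ in Frobenius norm. Then $\|G'-G\|_F\le\zeta^2/\sqrt{2c}$. Since $G'-G$ has rank at most $2c$, we get $\|G'-G\|_*\le\zeta^2$.

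Factor $G'=V'^\top V'$ with $V'\in\mathbb R^{c\times t}$. Polar decomposition gives
$$\|V'V^\top\|_*=\|G'^{1/2}G^{1/2}\|_*\ge\mathrm{tr}(G'^{1/2}G^{1/2}).$$
Minimizing over orthogonal $O'$, we obtain
$$\min_{O'}\|V'-O'V\|_F^2=\mathrm{tr}\,G'+\mathrm{tr}\,G-2\|V'V^\top\|_*\le\|G'^{1/2}-G^{1/2}\|_F^2\le\|G'-G\|_*\le\zeta^2 .$$
The second inequality is that of Powers and Størmer (1970), which holds for all positive semidefinite matrices. Fix a minimizer $O'$.

Let $\hat V$ hold the answers, and let the subscript $<t$ denote the first $t-1$ columns. Use a singular value decomposition to find an orthogonal $U$ minimizing $\|UV'_{<t}-\hat V_{<t}\|_F$. Answer $g_t$ with the last column of $UV'$.

Suppose inductively that $\|\hat V_{<t}-OV_{<t}\|_F\le2(t-1)\zeta$ for an orthogonal $O$. The candidate $OO'^\top$ shows that the minimum defining $U$ is at most $(2t-1)\zeta$. The last columns of $\hat V$ and $UV'$ agree, so
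$$\|\hat V-UO'V\|_F\le\|\hat V-UV'\|_F+\|V'-O'V\|_F\le2t\zeta\le\eta .$$
This completes the induction. ∎

## Appendix B. Proof of Lemma 3

Put $\tau_0=\tau/(B\sqrt c)$. For each of the functions $g=f/B,\ fp_1/B,\dots,fp_c/B$, compute
$$\hat r=\hat v(g)-\hat E[gp],$$
where $\hat E$ is an empirical average and both terms have accuracy $\tau_0/8$. For every admissible $O$, the vector $r=E[g\,(Oe_Y-p)]$ satisfies $|\hat r-r|\le\tau_0/4$.

If $|\hat r|>3\tau_0/4$ for some $g$, replace $p$ by $\Pi(p+g\hat r)$, where $\Pi$ projects onto the unit ball. Otherwise accept.

**Updates.** Fix an $O$ that is admissible at the end of the run, and let $L=E|Oe_Y-p|^2$. Initially $L=1$. Projection does not increase the distance to $Oe_Y$, so an update changes $L$ by at most
$$-2\langle r,\hat r\rangle+|\hat r|^2\le-|\hat r|^2+\frac{\tau_0}{2}|\hat r|\le-\frac{|\hat r|^2}3\le-\frac{3\tau_0^2}{16}.$$
Hence there are at most $6/\tau_0^2=6cB^2/\tau^2$ updates.

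In both algorithms, $g(x)$ can be computed in polynomial time from $x$ and the current $p(x)$. So $p$ can be evaluated layer by layer in polynomial time.

**Acceptance.** Every $r$ has norm at most $\tau_0$. This gives the first bound in (2), and also $\|E[f(e_Y-\pi)p^\top]\|_F\le\tau$. Multiplying on the right by $O$ gives the second bound.

For (3), use the identity $|e_Y-\pi|^2=\beta-2\langle e_Y-\pi,\pi\rangle$ and take a trace in (2).

For (4), let $\mathbf 1$ be the all-ones vector and write
$$(1-\langle\mathbf 1,\pi\rangle)^2=\langle\mathbf 1,e_Y-\pi\rangle\,(1-\langle\mathbf 1,\pi\rangle).$$
By (2), its expectation is at most $\sqrt c\,\tau+c\tau\le2c\tau$. ∎

## Appendix C. Proof of Lemma 4

We use the following result.

**Forster transform** (Diakonikolas et al., 2021, Theorem 1.4). *Given $n$ points in $\mathbb Z^d\setminus\{0\}$ of bit length at most $b$, and $\delta'>0$, one can compute the following in time $\mathrm{poly}(n,d,b,\log(1/\delta'))$: a nonzero subspace $V$ containing at least a $\dim(V)/d$ fraction of the points, and an invertible linear map $F:V\to V$. The average of $(Fx)(Fx)^\top/|Fx|^2$ over the points in $V$ is within $O(\delta')$ of $I_V/\dim V$ in operator norm.*

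**The procedure.** Estimate $\Pr(A)$ to accuracy $a/2$. If the estimate is below $3a/2$, accept; in this case $\Pr(A)\le2a$.

Otherwise $\Pr(A)\ge a$. Draw $n$ points from $X$ conditioned on $A$, by rejection. They are nonzero by separability. Apply the transform with $\delta'$ a small multiple of $1/d$, and define
$$\tilde x=\begin{cases}Fx/|Fx|,&x\in A\cap V,\ x\neq 0,\\0,&\text{otherwise.}\end{cases}$$
Run $\mathrm{Test}$ on all $\tilde x_j$ and all $\tilde x_j\tilde x_k$. Stop at the first update, and accept if there is none.

**Anti-concentration.** For every unit vector $w\in V$, the average of $\langle w,\tilde x\rangle^2$ over the $n$ points is at least $1/(2d)$. Consider the sets $\{x\in V:\langle w,Fx\rangle^2>t|Fx|^2\}$, as $V,F,w,t$ vary. Each is the intersection of a subspace with a quadratic threshold set, so the family has VC dimension $O(d^2)$.

Apply the VC inequality and integrate over $t\in[0,1]$. With polynomially many points and high probability, this gives
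$$E\langle w,\tilde X\rangle^2\ge\frac a{4d}\quad\text{for all unit }w\in V. \tag{5}$$

**The contradiction.** Suppose that all the tests accept and that $\pi_y,\pi_{y'}\ge\xi$ on $A$. Let $w_0$ separate $y$ from $y'$. There is $w_1\in V$ with $\langle w_0,x\rangle=\langle w_1,Fx\rangle$ for all $x\in V$.

If $w_1\ne0$, take $w=w_1/|w_1|$. If $w_1=0$, strict separation shows that neither class has mass in $V$, and we take any unit $w\in V$. In both cases, $\varphi=\langle w,\tilde X\rangle$ vanishes outside $A$ and satisfies
$$|\varphi|\le1,\qquad R_y\varphi\ge0\ge R_{y'}\varphi .$$

The functions $\varphi$ and $\varphi^2$ are linear combinations of the tested functions, with coefficients of total absolute value at most $d$. By (2), for $f\in\{\varphi,\varphi^2\}$,
$$|E[f\,(R_y-\pi_y)\pi_{y'}]|\le d\tau,$$
and the same holds with $y$ and $y'$ exchanged. Therefore, by (5),
$$\begin{aligned}
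\frac{a\xi^2}{4d}&\le E[\pi_y\pi_{y'}\varphi^2]\le E[R_y\pi_{y'}\varphi^2]+d\tau\le E[R_y\pi_{y'}\varphi]+d\tau\\
&\le E[\pi_y\pi_{y'}\varphi]+2d\tau\le E[R_{y'}\pi_y\varphi]+3d\tau\le3d\tau .
\end{aligned}$$
This contradicts $\tau<a\xi^2/(12d^2)$. So under the hypothesis of the lemma, the procedure can accept only at its first step, where $\Pr(A)\le2a$. ∎

## Appendix D. Proof of Theorem 5

Choose sample sizes so that all estimates not involving full labels are accurate with probability at least $9/10$. The definition of $\omega$ gives
$$\omega\le1/\theta,\qquad\omega\beta\le1,\qquad\omega\ell\le1/\theta. \tag{6}$$
In particular, all tested functions are bounded by $B$. Put $S=E[\omega pp^\top]$ and $\Lambda^*=E[\omega\ell]=\mathrm{tr}(M^{-1}S)$. Since $M\succeq\lambda I$,
$$|\Lambda-\Lambda^*|\le\sqrt c\,\tau/\lambda\le1/4. \tag{7}$$

**Step 1: There are at most $J$ batches of labels.** The matrix $M^{-1/2}\hat SM^{-1/2}/\Lambda$ is positive semidefinite with trace 1. So each batch at least doubles $\det M$.

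Each batch also raises $\|M\|$ by at most $1/\theta$. After $j=uc$ batches, comparing the two bounds on the determinant gives
$$2^u\le1+uK,\qquad K=\frac{c}{\theta\lambda}\ge8 .$$
This inequality fails for $u\ge2\log_2K$, so $j\le J$.

Every round other than the last ends in an update or a batch. With Lemma 3, this bounds the numbers of rounds, queries, and operations by polynomials. The number of full labels is at most $Jm=O(J^2/\lambda)$, as claimed.

**Step 2: The estimate $W$ stays reliable.** We show that, with high probability, at all times and for every admissible $O$,
$$\|(W-O^\top)M^{1/2}\|\le\kappa. \tag{8}$$
This implies $|q-\pi|\le\kappa\sqrt\ell$ at every point, and $\|W-O^\top\|\le\kappa/\sqrt\lambda=3$.

Let $\mathcal E=N-O^\top M$, so that the left side of (8) is $\|\mathcal EM^{-1/2}\|$. Initially $\mathcal E=-\lambda O^\top$, and (8) holds.

Let $\bar H$ be the average of $\omega(e_Y-q)p^\top$ over batch $j$. Given everything that happened before this batch was drawn, its mean is
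$$H=E[\omega(e_Y-\pi)p^\top]+(O^\top-W)S .$$
The batch therefore adds $Z_j+\Gamma_j$ to $\mathcal E$, where
$$Z_j=\frac{\bar H-H}{\Lambda},\qquad\Gamma_j=\frac{(W-O^\top)(\hat S-S)+E[\omega(e_Y-\pi)p^\top]}{\Lambda}.$$
The term $Z_j$ has conditional mean zero and does not depend on $O$. If (8) held before the batch, then $\|\Gamma_j\|_F\le3\tau+\tau$, because $\mathrm{Test}(\omega)$ accepted and $\Lambda>1$.

Let $M_j$ be the value of $M$ after batch $j$, and define
$$D_j=\Big\|\Big(\sum_{i\le j}Z_i\Big)M_j^{-1/2}\Big\|_F^2,\qquad D_0=0 .$$
A matrix that is admissible now was admissible at all earlier times. So by induction, as long as $D_i\le\lambda$ for all $i\le j$,
$$\|\mathcal EM_j^{-1/2}\|\le\sqrt\lambda+\frac{4J\tau}{\sqrt\lambda}+\sqrt{D_j}\le3\sqrt\lambda=\kappa .$$

It remains to control $D_j$. Suppose that (8) holds and that all estimates so far are accurate when batch $j$ is drawn. Using $M_j\succeq M_{j-1}$, then (3) for $f=\omega^2\ell$, and then (6) and (7), we have, conditionally on the past,
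$$\begin{aligned}
E\|Z_jM_j^{-1/2}\|_F^2&\le\frac{E[\,|e_Y-q|^2\omega^2\ell\,]}{m\Lambda^2}\\
&\le\frac{2}{m\Lambda^2}\Big(E[\beta\omega^2\ell]+2\sqrt c\,\tau+\kappa^2E[\omega^2\ell^2]\Big)\\
&\le\frac2{m\Lambda^2}\Big(\Lambda^*+\frac14+\frac{\Lambda^*}{256}\Big)\le\frac4m .
\end{aligned}$$
The matrix $M_j$ is determined before the labels of batch $j$ are drawn, so the cross term in $D_j$ has conditional mean zero. Hence
$$E[D_j\mid\text{past}]\le D_{j-1}+4/m .$$

Freeze the sequence $D_j$ when the run ends, when an estimate is inaccurate, or when $D_j>\lambda$. Then $D_j+4(J-j)/m$, for $0\le j\le J$, is a nonnegative supermartingale that starts at $4J/m\le\lambda/10$. By the maximal inequality, the frozen sequence exceeds $\lambda$ with probability at most $1/10$.

Thus, with probability at least $4/5$, all estimates are accurate and (8) holds throughout. Assume this from now on.

**Step 3: The returned classifier is accurate.** In the last round, all tests and probes accept, and $\Lambda^*\le2$. Fix an admissible $O$. We bound $E\beta$ by splitting the inputs into four groups.

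1. Points with $\beta<\theta$ contribute at most $\theta$.
2. Points with $\beta\ge\theta$ and $\theta\ell>\beta^2$ satisfy $\omega\ell=\min\{\ell/\beta,1/\theta\}\ge\beta/\theta$. They contribute at most $\theta\Lambda^*\le2\theta$.
3. Points with $|1-\sum_y\pi_y|>\theta/8$ have probability at most $128c\tau/\theta^2\le\theta$, by (4).
4. The remaining points satisfy $\beta\ge\theta$, $\theta\ell\le\beta^2$, and $\sum_y\pi_y\ge1-\beta/8$.

Consider a point in the fourth group. By (8),
$$|q-\pi|\le\kappa\beta/\sqrt\theta=\beta/(8c). \tag{9}$$
The largest coordinate of $\pi$ is at most $\sqrt{1-\beta}\le1-\beta/2$. The others therefore sum to at least $3\beta/8$, and the second largest is at least $3\beta/(8c)$. By (9), the point lies in some $A_{yy'}$.

Inequality (9) also holds throughout each $A_{yy'}$. Hence $\pi_y,\pi_{y'}\ge\beta/(8c)\ge\xi$ there, and Lemma 4 gives $\Pr(A_{yy'})\le2a$. The fourth group has probability at most $c^2a=\theta$.

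Altogether $E\beta\le5\theta$. By (3), $E|e_Y-\pi|^2\le6\theta$.

Points with $\theta\ell>1$ satisfy $\omega\ell=1/\theta$, so they have probability at most $2\theta$. At all other points, $|q-\pi|\le1/(8c)\le1/16$. A mistake requires $|q-e_Y|\ge1/2$, and hence $|\pi-e_Y|\ge7/16$ at such a point. By Markov's inequality, the error is at most
$$2\theta+(16/7)^2\cdot6\theta<40\theta=\varepsilon .$$
∎

## Appendix E. Proof of Theorem 6

Assume that all estimates are accurate. Lemma 3 bounds the number of rounds, so it remains to bound the error. Fix an $O$ that is admissible in the last round.

**The rotation.** Each set $\{h_0=y\}$ has probability at least $\rho/2$. Therefore
$$\sum_y\big|E[e_Y\mid h_0=y]-e_y\big|\le\sum_y2\Pr(Y\ne y\mid h_0=y)\le\frac4{500c}.$$
Adding the estimation errors of the $c$ rows gives $\|W-O^\top\|\le1/(100c)=\kappa$. In particular, $|q-\pi|\le\kappa$ everywhere.

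**Points outside the examined cells.** If $|1-\sum_y\pi_y|\le1/4$, then $\max_yq_y\ge3/(4c)-\kappa\ge1/(2c)$, so the point lies in a cell. By (4), the points in no cell have probability at most $32c\tau\le\theta$. The skipped cells have total probability at most $2\theta$.

**An examined cell.** Let $C=C_y$ be examined, so that $\Pr(C)\ge\theta/c$. On $C$ we have $\pi_y\ge1/(2c)-\kappa\ge\xi$. Write $E_C$ for expectation conditioned on $C$, and put
$$\nu=E_C\,e_Y,\qquad\Delta=\pi-O^\top z,\qquad s=E_C|\Delta| .$$
Note that $|\Delta|=|p-z|\le2$. Since $\mathrm{Test}(\mathbb 1_C)$ accepted, $|E_C\pi-\nu|\le c\tau/\theta\le\sigma/4$. Together with the accuracy of $z$, this gives
$$|E_C\Delta|\le\sigma/4,\qquad|O^\top z-\nu|\le\sigma/2. \tag{10}$$

We first show that $s$ is small. Fix $y'\ne y$. The quantity $(W(p-z))_{y'}$ differs from $\Delta_{y'}$ by at most $\kappa|\Delta|$. On $A_{y'}$ we thus have $\Delta_{y'}\ge\sigma$, and so
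$$\pi_{y'}\ge\nu_{y'}-\sigma/2+\sigma\ge\xi,$$
because $\nu_{y'}\ge0$. Lemma 4 gives $\Pr(A_{y'}\mid C)\le2ac/\theta=\sigma/4$.

On the rest of $C$ we have $\Delta_{y'}\le2\kappa|\Delta|+\sigma$. The positive part of $\Delta_{y'}$ therefore has conditional mean at most $2\kappa s+3\sigma/2$. By (10),
$$E_C|\Delta_{y'}|\le4\kappa s+4\sigma .$$

To control the remaining coordinate, use (4) and (10):
$$E_C\Big|\sum_j\Delta_j\Big|\le\sqrt{2c^2\tau/\theta}+\sqrt c\,\sigma/2\le c\sigma .$$
Since $|\Delta|\le|\sum_j\Delta_j|+2\sum_{y'\ne y}|\Delta_{y'}|$, we obtain
$$s\le c\sigma+2c(4\kappa s+4\sigma)=0.08s+9c\sigma .$$
Hence $s\le10c\sigma<\theta/(8c)$.

By Markov's inequality, $\Pr(A_0)\ge\Pr(C)/2>2a$. Since $\mathrm{Probe}(A_0)$ accepted, Lemma 4 shows that no $y'\ne y$ has $\pi_{y'}\ge\xi$ throughout $A_0$. But on $A_0$,
$$\pi_{y'}\ge\nu_{y'}-\sigma/2-\theta/(4c).$$
It follows that $\nu_{y'}<\sigma+\theta/(4c)\le\theta/c$ for every $y'\ne y$. Thus $\Pr(Y\ne y\mid C)\le\theta$.

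The total error is at most $\theta+2\theta+\theta=\varepsilon$. ∎

## Appendix F. Proofs of Theorem 1 and Proposition 7

**Proof of Theorem 1.** Run Algorithm 1 independently $O(\log(1/\delta))$ times with accuracy $\varepsilon_0/4$. Select the classifier with the fewest mistakes on $O(\log(1/\delta)/\varepsilon_0)$ fresh full labels. By Theorem 5 and Chernoff's bound, its error is at most $\varepsilon_0$ with probability at least $1-\delta/2$.

If $\varepsilon_0=\varepsilon$, return it. Otherwise $\varepsilon_0=\rho/(500c)$ and $1/\rho\le1/\varepsilon$. Use this classifier as $h_0$ in Algorithm 2, and apply Theorem 6 with confidence parameter $\delta/2$. ∎

**Proof of Proposition 7.** Put $k=\lfloor(c-1)/2\rfloor\ge c/4$ and $\mu=\max\{\rho,4\varepsilon/k\}$. Place one class on each of the points $(1,j)$, $j=1,\dots,c$. Every such assignment is separable.

Give $2k$ of the points probability $\mu$ each. Their total mass $L=2k\mu$ lies in $[8\varepsilon,1/2]$. Split the remaining mass equally among the other one or two points, so that every class has probability at least $\rho$.

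Group the $2k$ points into $k$ couples. Within each couple, swap the two class names independently with probability $1/2$. The distribution of sufficiently-labeled pairs does not depend on these swaps.

Suppose that the learner draws at most $1/(20\mu)$ full labels. Each couple is absent from them with probability at least $9/10$. In that case each of its points is misclassified with probability at least $1/2$.

The error on the $2k$ points therefore has mean at least $0.45L$, and it never exceeds $L$. So it exceeds $L/8\ge\varepsilon$ with probability at least
$$\frac{0.45-1/8}{7/8}>\frac13 .$$
The same holds for some fixed choice of swaps. Finally, $1/\mu\ge\min\{1/\rho,\ c/(16\varepsilon)\}$. ∎
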